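# A short proof that the cycle formulation dominates the extended edge formulation for the kidney exchange problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kidney exchange programs select transplants by packing short cycles in a directed graph. Constantino, Klimentova, Viana and Rais proposed a compact integer program for this task, the extended edge formulation. For the version with one copy of the graph per vertex, in which a cycle is placed in the copy of its lowest vertex, they proved that the linear programming bound is never better than that of the cycle formulation. Their proof passes through three auxiliary programs and a convex hull representation.

We derive the same theorem from one chain of inequalities that covers every constraint at once. It rests on the observation that the variables of each constraint have an index in common. The proof holds for all graphs, weights and bounds on the cycle length, with or without their elimination of variables.

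*Keywords:* kidney exchange, integer programming, linear relaxation, cycle packing.

## 1. Introduction

A patient who needs a kidney may have a willing donor with whom he or she is incompatible. An exchange program arranges such pairs in cycles, each donor giving to the patient of the next pair. The operations of a cycle take place together, so its length is limited to some number $k$. Choosing disjoint cycles of greatest total benefit is the *Kidney Exchange Problem* (KEP).

The *cycle formulation* of the KEP [1, 2] has a variable for each admissible cycle, and its size can be exponential in $k$. Constantino, Klimentova, Viana and Rais [3] introduced two models of polynomial size, of which the *extended edge formulation* performed better. Their main theorem [3, Theorem 2] says that the linear programming (LP) bound of the cycle formulation is always at least as tight as that of the extended edge formulation.

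This note gives a simpler proof of that theorem. Each constraint of the extended edge formulation is affected only by the cycles through one vertex. A fractional cycle packing gives those cycles total mass at most one, so it satisfies the constraint because each single cycle does.

Section 2 reviews the earlier arguments and Section 3 defines the models. Section 4 contains the proof and three remarks on its scope. Section 5 concludes.

## 2. Literature review

### 2.1. Formulations

The cycle formulation is due to Abraham, Blum and Sandholm [1] and to Roth, Sönmez and Ünver [2]. Models proposed after [3] include the position-indexed edge formulation of Dickerson et al. [4] and the half-cycle formulation of Delorme, Manlove and Smeets [5]. Barkel et al. [6] give a recent survey.

### 2.2. Comparisons of bounds

The proof in [3] is a Dantzig–Wolfe reformulation [7]. It splits the model by copies of the graph, restricts each copy to at most one cycle, takes convex hulls, and rewrites these through their extreme points. The resulting program is the cycle relaxation with one additional convexity constraint per copy, and those constraints are then seen to be redundant.

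Riascos-Álvarez, Bodur and Aleman [8, Proposition 2] work on the dual side. They use LP duality to identify a Lagrangian bound for a variant of the extended edge formulation with the bound of a disaggregated cycle formulation. Dickerson et al. [4, Theorem 3.1] show that, without chains, their position-indexed edge formulation attains the cycle bound. They also use the standard method of comparing two models by transferring a fractional solution from one to the other.

We use such a transfer, and the map is not new: it is equation (15a) of [3]. The fact that the packing constraint at vertex $l$ controls copy $l$ is also in [3], as the last step of the proof. Our contribution is the common-index argument. It treats the constraints within a copy and those linking the copies in the same way, so that neither a reformulation nor a separate fractional calculation for each family of constraints is needed. We are not aware of an earlier proof in this form.

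## 3. Problem definition and formulations

Let $G=(V,A)$ be a directed graph on $V=\{1,\dots,n\}$, with a real weight $w_{ij}$ on each arc, and let $k$ be a positive integer. Vertices stand for patient–donor pairs and arcs for possible donations. Loops are allowed and count as cycles of length one.

Let $\mathcal C(k)$ be the set of simple directed cycles with at most $k$ arcs. For such a cycle $c$, write $w_c$ for the total weight of its arcs, $\min c$ for its lowest vertex, and $v\in c$ if it visits $v$. The KEP asks for vertex-disjoint members of $\mathcal C(k)$ of maximum total weight.

### 3.1. Cycle formulation

The variable $z_c$ indicates whether cycle $c$ is chosen.

$$
\begin{aligned}
\text{maximize}\quad & \sum_{c\in\mathcal C(k)} w_c z_c && && \text{(1a)}\\
\text{subject to}\quad & \sum_{c\ni v} z_c\le 1 && \forall v\in V && \text{(1b)}\\
& z_c\in\{0,1\} && \forall c\in\mathcal C(k). && \text{(1c)}
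\end{aligned}
$$

### 3.2. Extended edge formulation

Each vertex $l$ has its own copy of the graph, with arc set $A^l\subseteq A$. The variable $x^l_{ij}$, defined for $(i,j)\in A^l$, indicates whether that arc is chosen in copy $l$. All sums run over the variables that exist.

$$
\begin{aligned}
\text{maximize}\quad & \sum_{l,i,j} w_{ij}x^l_{ij} && && \text{(2a)}\\
\text{subject to}\quad & \sum_j x^l_{ji}=\sum_j x^l_{ij} && \forall i,l\in V && \text{(2b)}\\
& \sum_{l,j} x^l_{ij}\le 1 && \forall i\in V && \text{(2c)}\\
& \sum_{i,j} x^l_{ij}\le k && \forall l\in V && \text{(2d)}\\
& \sum_j x^l_{ij}\le\sum_j x^l_{lj} && \forall i,l\in V,\ i\ge l && \text{(2e)}\\
& x^l_{ij}\in\{0,1\} && \forall l\in V,\ (i,j)\in A^l. && \text{(2f)}
\end{aligned}
$$

We require only one property of the arc sets:

$$
\text{every arc of a cycle } c\in\mathcal C(k) \text{ belongs to } A^{\min c}. \tag{P}
$$

Property (P) holds whenever each $A^l$ contains all arcs $(i,j)$ with $i,j\ge l$. This includes the model (7a)–(7e), (8) for which Theorem 2 of [3] is stated.

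*Reduced extended edge formulation*

Let $d^l_{ij}$ be the distance from $i$ to $j$, counted in arcs, in the subgraph induced by $\{l,\dots,n\}$. The reduced model of [3] uses

$$
V^l=\{i\ge l: d^l_{li}+d^l_{il}\le k\},\qquad
A^l=\{(i,j)\in A: i,j\in V^l,\ d^l_{li}+1+d^l_{jl}\le k\},
$$

and omits the constraints that become trivial. Property (P) holds here too. Indeed, if $l=\min c$, following $c$ from $l$ back to $l$ shows that each of its vertices and arcs passes the corresponding distance test.

## 4. Linear relaxations and comparison of the bounds

The LP relaxation of either model lets the variables range over $[0,1]$. As in [3], one formulation *dominates* another if the optimal value of its relaxation is never larger.

**Theorem 1** ([3, Theorem 2]). *Suppose that (P) holds. For every feasible point of the relaxation of (1), the relaxation of (2) has a feasible point with the same objective value. In particular, the cycle formulation dominates the extended edge formulation and its reduced version.*

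**Proof.** For $c\in\mathcal C(k)$, let $p^c$ be the 0–1 vector that chooses the arcs of $c$ in copy $\min c$ and nothing else. It exists by (P) and has value $w_c$. It is feasible for (2), because $c$ enters and leaves each of its vertices once, has at most $k$ arcs, and visits $\min c$. Note that all three indices of any variable chosen by $p^c$ are vertices of $c$.

Given $z\ge0$ satisfying (1b), put $x=\sum_c z_c\,p^c$. This vector has value $\sum_c w_cz_c$.

Write any constraint of the relaxation of (2) as $a\cdot x\le b$, counting an equation as two inequalities and including the bounds on the variables. Then $b\in\{0,1,k\}$, so $b\ge 0$. The variables of the constraint share an index $v$, namely $i$ in (2c) and $l$ in all the others. Hence $a\cdot p^c=0$ unless $v\in c$, and

$$
a\cdot x\;=\;\sum_{c\ni v}z_c\,(a\cdot p^c)\;\le\; b\sum_{c\ni v}z_c\;\le\; b. \tag{3}
$$

So $x$ is feasible. □

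The following remarks describe the scope of the argument and are not needed for the theorem.

**Remark 1.** *Theorem 1 remains true if (2) is strengthened by any linear inequalities valid for its integer solutions, provided that the variables of each inequality share an index.*

**Proof.** The zero vector and the vectors $p^c$ are integer solutions. A valid inequality $a\cdot x\le b$ therefore has $b\ge0$ and $a\cdot p^c\le b$, and (3) applies. □

**Remark 2.** *The common index cannot be dropped from Remark 1.*

**Proof.** Take the complete loopless digraph on three vertices, with unit weights and $k=2$. An integer solution contains at most one 2-cycle, so $\sum_{l,i,j}x^l_{ij}\le2$ is valid. With this inequality added, the relaxation of (2) has value 2. Setting $z_c=1/2$ on each of the three 2-cycles gives value 3 in the relaxation of (1). □

Three variants of the KEP are considered in [3, Section 5]. Compatible pairs add loops, and multiple donors change only the arcs and weights, so Theorem 1 already covers both.

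In the third variant, vertices $1,\dots,m$ are altruistic donors, and dummy arcs close their chains into cycles. A cycle is admissible if it has no altruistic donor and at most $k$ arcs, or exactly one and at most $k'$ arcs, where $1\le k'\le k$. Model (1) is restricted to these cycles. In (2d), the sum is restricted to arcs that meet no altruistic donor other than $l$, and the right-hand side becomes $k'$ for $l\le m$.

**Remark 3.** *Under (P), Theorem 1 also holds for these two models with altruistic donors.*

**Proof.** An admissible cycle $c$ with $\min c\le m$ has at most $k'$ arcs, so every $p^c$ is still feasible. Each modified constraint has a nonnegative right-hand side and the common index $l$. Thus (3) applies. □

## 5. Conclusions

The dominance theorem of [3] follows from two facts about the extended edge formulation: a single admissible cycle is a feasible solution, and each constraint is affected only by the cycles through one vertex. Inequality (3) combines them without auxiliary programs, extreme points or duality. It also shows that valid inequalities can bring the extended edge bound below the cycle bound only if at least one of them has no index common to all its variables.
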